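# Bayesian structure discovery in subexponential time and polynomial space

Claude

*Autonomous unpublished manuscript*

## Abstract

The standard algorithms for the posterior probabilities of arcs in a Bayesian network on $n$ nodes take time at least $2^n$, and they save space only by spending more time. We show that, for bounded indegree, polynomial space and time $2^{o(n)}$ suffice in two settings. If each node has polylogarithmically many candidate parent sets, the probabilities are computed exactly and deterministically. If all parent sets are allowed, a randomized algorithm computes them to $n/\log n$ significant bits, provided that the scores of each node occupy polylogarithmically many binary orders of magnitude, as standard scores do on samples of polylogarithmic size. Both results cover the usual order-modular priors and also modular priors, such as the uniform one. The key step is a sparsification lemma, by which $O(n/\log n)$ bits about a node order suffice for sampling the relevant parent sets of all nodes.

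## 1 INTRODUCTION

When the data are scarce, many directed acyclic graphs (DAGs) explain them about equally well. It is then informative to average over the DAGs and report the posterior probability of every arc (Friedman and Koller, 2003). Under an order-modular prior, dynamic programming does this for $n$ nodes in time and space $2^n n^{O(1)}$ (Koivisto and Sood, 2004; Koivisto, 2006). For modular priors, Tian and He (2009) obtained time $3^n n^{O(1)}$, and Koivisto and Röyskö (2020) lowered the base to $2.985$, again in exponential space.

Parviainen and Koivisto (2010) showed how to trade space for time. Let $\mathcal P$ be a family of partial orders whose linear extensions partition the linear orders, and let $\mathcal I(P)$ be the set of ideals of $P$. Their main theorem gives all arc probabilities in time $O(n^2\sum_{P}|\mathcal I(P)|)$ and space $O(n\max_P|\mathcal I(P)|)$, with a time–space product of about $3.93^n$ for their best family. Dallant and Kozma (2026) reduced the product to $3.864^n$ for permutation problems over any semiring. For idempotent semirings it has been reduced to $3.1861^n$ (Ameli et al., 2026b) and $3.1819^n$ (Andoni et al., 2026). All these schemes visit every subset of the nodes, so none runs in time below $2^n$.

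A different route was opened by the refutation of the Exponential Time Hypothesis by OpenAI and Anthropic (see Ameli et al., 2026a, and arXiv:2612.34699 for counting). It has led to an algorithm that sums over orders subject to $r$ local constraints in time $2^{O(s(\log\log s)^2/\sqrt{\log s})}$, where $s=n+r$ (arXiv:2612.51118; see also arXiv:2612.36006). This bound is better than ours on the sparsest instances, but it is subexponential only if $r=o(n\sqrt{\log n})$, whereas indegree $k$ gives $\Theta(n^{k+1})$ local terms. Dense instances of the traveling salesperson problem can be sparsified while keeping one optimal tour (Ameli et al., 2026a). Posterior probabilities require keeping a whole weighted sum.

In this paper, we compute all arc probabilities in polynomial space and time
$$2^{O(n\log R/(\log n)^{1/15})}$$
for any fixed indegree bound. The algorithm is exact and deterministic if each node has at most $R$ candidate parent sets. Our main result needs only that the scores of each node fall in at most $R$ intervals $[2^i,2^{i+1})$. It allows all parent sets and DAGs of any depth, is randomized, and has relative error $2^{-n/\log n}$. For polylogarithmic $R$, and somewhat beyond, the time–space product thus drops to $2^{o(n)}$.

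These bounds do not replace the theorem of Parviainen and Koivisto in all cases. That theorem is exact for arbitrary scores, permits growing indegree, and accepts arbitrary weights on orders. On the other hand, ours also hold for modular priors. They are asymptotic, and we make no claim about practical instance sizes.

Section 2 fixes the notation. Section 3 gives the main algorithm, a reduction from dense scores to sparse ones. Section 4 proves the algebraic tool that we need, and Section 5 applies it twice to sum exactly over sparse scores. Section 6 combines the results. The proofs do not assume any of the recent results cited above.

## 2 PRELIMINARIES

We first state the problem and then recall three classical facts. Logarithms are to base 2. The indegree bound $k\ge1$ is fixed, hidden constants may depend on it, and $n$ is sufficiently large. Time bounds omit factors polynomial in the input length.

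### 2.1 PRIORS, SCORES, AND FEATURES

A DAG $A$ on $N=\{1,\dots,n\}$ is given by its parent sets $A_v$. For a linear order $L$ on $N$, let $L_v$ be the set of nodes before $v$.

A *modular* prior has the form $p(A)\propto\prod_v q_v(A_v)$. An *order-modular* prior has the form $p(L,A)\propto\prod_v\rho_v(L_v)q_v(A_v)$ on the pairs with $A_v\subseteq L_v$ for all $v$. We assume that $\prod_v\rho_v(L_v)$ does not depend on $L$. This holds, for example, if every $\rho_v(L_v)$ is the same function of $|L_v|$.

Given data $D$, the *score* of a parent set $B$ of $v$ is $\beta_v(B)=q_v(B)\,p(D_v\mid D_B,B)$. The scores are nonnegative rationals that vanish for $|B|>k$, and they form the input. A set with positive score is a *candidate* of $v$. Put
$$\alpha_v(S)=\sum_{B\subseteq S}\beta_v(B),\qquad w(A)=\prod_{v}\beta_v(A_v).$$

A *structure* is a pair $(L,A)$ in which each $A_v$ is a candidate contained in $L_v$. Under a modular prior we also require $L$ to be the lexicographically first topological order of $A$, so that each DAG occurs once. Let
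$$Z=Z(\beta)=\sum_{\text{structures }(L,A)}w(A).$$
Under either prior, a structure has posterior probability $w(A)/Z$.

A *feature* is a 0/1-valued function $f$ of the DAG. It is *modular* if $f(A)=\prod_v f_v(A_v)$ with 0/1-valued factors, as is the indicator of an arc set. In that case $p(f\mid D)=Z(\beta f)/Z(\beta)$, where $(\beta f)_v=\beta_vf_v$.

The *level* of a number $x>0$ is $\lfloor\log x\rfloor$. The scores *have $R$ levels* if the positive scores of each node take at most $R$ distinct levels. We assume throughout that
$$2\le R\le 2^{(\log n)^{1/15}}.$$
A node has at most $(n+1)^k$ candidates. Comparing a sum with its largest term, we see that the total scores of nonempty families of its candidates take at most $R'=R(k\log(n+1)+2)$ levels.

### 2.2 SUNFLOWERS, PERMANENTS, AND ORDER POLYNOMIALS

A *sunflower* is a family of at least two distinct sets of equal size whose pairwise intersections all equal one set, the *core*, which may be empty. Removing the core from the members leaves the *petals*. Any family of more than $j!(s-1)^j$ sets of size $j$ contains a sunflower with $s$ members (Erdős and Rado, 1960).

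The permanent of an $s\times s$ matrix can be computed in time $2^ss^{O(1)}$ and polynomial space (Ryser, 1963). We take the permanent of a nonsquare matrix to be 0 and that of the empty matrix to be 1.

For a DAG on $N$, the number of maps $t:N\to\{1,\dots,\nu\}$ with $t_u<t_v$ for all arcs $uv$ is a polynomial in $\nu$ of degree $n$. Its leading coefficient is the number of topological orders divided by $n!$, and its value at $-1$ is $(-1)^n$ (Stanley, 1970).

## 3 POSTERIOR PROBABILITIES BY SPARSIFICATION

Suppose that the scores have $R$ levels and that every node has a candidate, since otherwise $Z=0$. We want to replace the candidates of each node by a small random sample. The difficulty is that nearly all of the score of $v$ may lie on sets not contained in $L_v$, so the right sampling distribution depends on $L$. We show that it needs very little information about $L$.

### 3.1 A SHORT CODE FOR AN ORDER

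Let $s_0=1$, and for $j=1,\dots,k$ let
$$\Delta_j=(ks_{j-1})^k,\qquad b_j=\Delta_j\Bigl(1+\sum_{i<j}b_i\Bigr),\qquad s_j=b_j\lceil\log n\rceil^2 .$$
The $s_j$ are increasing, and all these numbers are polylogarithmic in $n$. Put $g=\lceil R'(2ks_k)^{k+1}\rceil$. A sunflower with petals of size $j$ is *full* if it has exactly $s_j$ members. In Algorithms 1 and 2, all free choices are made lexicographically.

The first procedure is a weighted form of the sunflower plucking of Razborov (1985). It partitions candidates into *bundles*. Each bundle has a *base*, which is contained in all its members, and a *weight*, which is their total score.

**Algorithm 1 (plucking)**

Input: a node $v$ and a family of its candidates.

1. Make each candidate $B$ a bundle with base $B$.
2. For $i=k,\dots,1$:
   - (a) Merge bundles that have the same base of size $i$.
   - (b) While some bundles have weights of one level and bases of size $i$ that form a full sunflower, merge them into a bundle whose base is the core.

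A set $S$ *misses* a sunflower if it contains the core but contains no petal.

**Lemma 1** *Suppose $S$ misses none of the sunflowers used in Algorithm 1. Then there is a set $X\subseteq N\setminus S$ with $|X|\le g$ such that the input candidates disjoint from $X$ have total score at most $g\,\alpha_v(S)$.*

**Proof** Consider a bundle whose base has size $i$ and is contained in $S$. We claim that at least a fraction $(2s_k)^{-(k-i)}$ of its weight comes from candidates contained in $S$. This holds initially and is preserved by step 2(a). In step 2(b), if the core is contained in $S$, then so is some petal, and hence the base of one of the merged bundles. That base is larger than the core, and its bundle carries at least a fraction $1/(2s_k)$ of the merged weight. The claim follows by induction.

At the end there are at most $k!\,s_k^k$ bundles for each positive base size and each level, by the sunflower bound. So at most $g$ bundles have a nonempty base. Form $X$ by taking one node outside $S$ from every base not contained in $S$. A candidate disjoint from $X$ lies in a bundle whose base is contained in $S$. By the claim, these bundles have total weight at most $(2s_k)^k\alpha_v(S)$. ■

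A sunflower missed by $L_v$ exhibits many sets that are not contained in $L_v$, and hence not in any shorter prefix of $L$. We therefore scan $L$ backwards and store such sets as *clauses*. We keep the store small by the branching rule of Impagliazzo et al. (2001).

A set is *blocked* if it contains a clause. To *insert* unblocked sets is to make them clauses and delete the clauses that properly contain one of them. A blocked set stays blocked.

**Algorithm 2 (scanning an order)**

Input: a linear order $L$.

Start with no clauses. For each node $v$, from last to first, repeatedly apply the first applicable rule, and move to the next node when neither applies.

1. If some clauses form a full sunflower with a nonempty core, take one whose members are smallest. If its core is not contained in $L_v$, insert the core. Otherwise insert its petals.
2. Run Algorithm 1 on the unblocked candidates of $v$. If $L_v$ misses one of the sunflowers used, insert the petals of that sunflower.

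We call an application of a rule a *core step* or a *petal step*, according to what is inserted.

The sets inserted in one step are nonempty, disjoint, and of equal size, and the clauses remain an antichain. The inserted sets are indeed unblocked, being proper subsets of clauses or subsets of unblocked candidates. None of them is contained in $L_v$. As $L_v$ shrinks during the scan, no subset of the current $L_v$ is ever blocked. Each step blocks a new set of size at most $k$, so the algorithm terminates after polynomially many steps.

**Lemma 2** *Algorithm 2 makes at most $kn/\log^2n$ petal steps.*

**Proof** Clauses of size $i$ are inserted only when the existing clauses of size $i$ contain no full sunflower with a nonempty core. At most one of the inserted sets contains any given nonempty core. Hence, at all times, a sunflower of clauses with a nonempty core and petals of size $j$ has at most $s_j$ members.

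For $j\ge2$, take the clauses of size $j$ that contain a given node, remove that node, and apply the sunflower bound. There are at most $(j-1)!\,s_{j-1}^{j-1}\le\Delta_j$ such clauses. This bound is trivial for $j=1$.

Let $a_j$ be the number of clauses of size $j$ ever inserted. At most $n\Delta_j$ of them survive to the end, and each smaller clause deletes at most $\Delta_j$ of them. Thus $a_j\le\Delta_j(n+\sum_{i<j}a_i)$, which gives $a_j\le nb_j$ by induction. A petal step with petals of size $j$ inserts $s_j$ clauses, so there are at most $nb_j/s_j\le n/\log^2n$ such steps. ■

The *code* of $L$ lists the positions of the petal steps in the sequence of all steps. For each use of rule 2, it also gives the node $v$ and the position of the sunflower in the run of Algorithm 1. By Lemma 2, codes can be padded to a common length of $O(n/\log n)$ bits. Let $M=2^{O(n/\log n)}$ be the number of strings of that length, and put $\gamma=(4g)^{k+2}$.

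**Lemma 3** *For each of the $M$ strings $a$ and each node $v$, there is a distribution $\pi^a_v$, positive on all candidates of $v$, with the following property. If $a$ is the code of $L$ and $B\subseteq L_v$ is a candidate, then*
$$\pi_v^a(B)\ge\frac{\beta_v(B)}{\gamma\,\alpha_v(L_v)}.\tag{1}$$
*The code of a given order, and the distributions for a given string, can be computed in polynomial space and time $2^{(\log n)^{O(1)}}$.*

**Proof** The code lets us replay the insertions without knowing $L$. When rule 1 applies, the clauses determine the sunflower, and the step is a core step unless it is listed. When rule 1 does not apply, the next listed step, if any, specifies a use of rule 2.

Order the sets of size at most $k$ by decreasing time of becoming blocked, with the sets that are never blocked first and ties broken lexicographically. Denote this order by $\preceq$. At any moment, the unblocked sets form an initial segment of it. If a string cannot be replayed, let $\preceq$ be the lexicographic order.

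Let $\theta$ be the power of two in $(1/(4g),1/(2g)]$. Let $T\subseteq N$ contain each node with probability $\theta$, with these events $(k+1)$-wise independent. Polynomials of degree at most $k$ over the field of size $2^{\lceil\log n\rceil}$ provide a sample space of polynomial size. For a candidate $B$, define
$$u(B)=\mathbb E\left[\frac{\beta_v(B)\,[B\subseteq T]}{\sum_{B'\preceq B,\;B'\subseteq T}\beta_v(B')}\right],$$
where the fraction is 0 if $B\not\subseteq T$. Let $\pi_v^a$ be proportional to $u$.

For fixed $T$, the denominators are increasing partial sums, which take at most $R'$ levels. The fractions whose denominators have a given level add up to less than 2. Hence $\sum_Bu(B)\le2g$.

Now let $a$ be the code of $L$, and consider the moment when the scan leaves $v$. Rule 2 does not apply, so Lemma 1 gives a set $X$ for $S=L_v$ and the unblocked candidates. A candidate $B\subseteq L_v$ is unblocked, and therefore so is every $B'\preceq B$. With probability at least $\theta^{|B|}(1-g\theta)\ge\theta^k/2$, the set $T$ contains $B$ and avoids $X$. In that event the denominator is at most $g\alpha_v(L_v)$. Thus
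$$\pi_v^a(B)\ge\frac{\theta^k\beta_v(B)}{4g^2\alpha_v(L_v)},$$
which implies (1).

Full sunflowers have polylogarithmically many members, so exhaustive enumeration finds them within the stated bounds. ■

### 3.2 AN UNBIASED ESTIMATOR

We guess a code, sparsify accordingly, and keep the outcome only if a sampled order has the guessed code. This way of avoiding multiple counting goes back to Karp et al. (1989). Put $d=\lceil\gamma\log n\rceil$, so that $\log d=O(\log R+\log\log n)$.

**Algorithm 3 (one trial)**

Output: a number $\hat Z$ and a DAG $A$.

1. Draw a string $a$ uniformly from the $M$ possibilities.
2. For each $v$, draw $d$ candidates independently from $\pi^a_v$. If $B$ is drawn $j$ times, let $\tilde\beta_v(B)=j\beta_v(B)/(d\,\pi^a_v(B))$.
3. Compute $\tilde Z=Z(\tilde\beta)$. If it is 0, return $\hat Z=0$ and the empty DAG.
4. Draw a structure $(L,A)$ with probability $\tilde w(A)/\tilde Z$, where $\tilde w(A)=\prod_v\tilde\beta_v(A_v)$.
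5. Return $A$, together with $\hat Z=M\tilde Z$ if the code of $L$ is $a$, and $\hat Z=0$ otherwise.

**Lemma 4** *For every feature $f$ we have $\mathbb E[\hat Zf(A)]=\sum_{(L,A)}w(A)f(A)$, where the sum is over structures. Moreover, $\mathbb E[\hat Z^2]\le M^2e^{n/\log n}Z^2$.*

**Proof** Let $\mathcal S_a$ be the set of structures whose order has code $a$. Given $a$, we have $\mathbb E\,\tilde w(A)=w(A)$ for each fixed $A$. The conditional mean of $\hat Zf(A)$ is therefore $M\sum_{\mathcal S_a}w(A)f(A)$. Averaging over $a$ proves the first claim.

The conditional second moment is
$$M^2\,\mathbb E\Bigl[\tilde Z\sum_{(L,A)\in\mathcal S_a}\tilde w(A)\Bigr].\tag{2}$$
For any candidates $B$ and $B'$, the moments of the multinomial distribution give
$$\mathbb E[\tilde\beta_v(B)\tilde\beta_v(B')]\le\beta_v(B)\beta_v(B')\Bigl(1+\frac{[B=B']}{d\,\pi^a_v(B)}\Bigr).$$
Multiply over $v$, expand the product, and apply (1). The expectation in (2) is then at most
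$$\sum_{(L',A')}w(A')\sum_{U\subseteq N}\Bigl(\frac\gamma d\Bigr)^{|U|}
\sum_{\substack{(L,A)\in\mathcal S_a\\ A_v=A'_v\text{ for }v\in U}}\;\prod_{v\notin U}\beta_v(A_v)\prod_{v\in U}\alpha_v(L_v).$$

We claim that the innermost sum is at most $Z$. Expanding each $\alpha_v(L_v)$ gives terms $w(A'')$, where $A''$ agrees with $A$ outside $U$ and is compatible with $L$. For fixed $A'$ and $U$, the DAG $A''$ determines $A$. Under an order-modular prior, distinct terms thus correspond to distinct structures $(L,A'')$. Under a modular prior $A$ also determines $L$, so they correspond to distinct DAGs $A''$. This proves the claim.

The whole expression is therefore at most $Z^2(1+\gamma/d)^n\le Z^2e^{n/\log n}$. ■

It remains to implement steps 3 and 4. We show in Section 5 (Theorem 9) that, with at most $d$ candidates per node, $Z$ can be computed exactly in polynomial space. For our $d$, this takes time $2^{O(n\log R/(\log n)^{1/15})}$.

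Step 4 needs polynomially many such computations. Draw $A_1,\dots,A_n$ in turn; the conditional probabilities are ratios of sums $Z$ with some parent sets fixed. Under a modular prior, $A$ determines $L$. Under an order-modular prior, $L$ must be a uniformly random topological order of $A$. Choose its first node among the sources, in proportion to the number of topological orders of the remaining DAG, and continue. After padding with isolated nodes, that number is a known multiple of a sum $Z$ with one candidate per node.

By Lemma 4 and Chebyshev's inequality, the mean of $\varepsilon^{-2}2^{O(n/\log n)}$ trials estimates $\sum w(A)f(A)$ to within $\varepsilon Z/10$ with probability at least $3/4$. The median of $O(n)$ such means fails with probability at most $2^{-3n}$.

To keep the numbers short, scale the scores to integers, so that $Z=0$ or $Z\ge1$. Then round each $\hat Z$ down to a multiple of a fixed power of two in $(\varepsilon/20,\varepsilon/10]$. Draws from rational distributions use fair coins and rejection; cutting them off after polynomially many attempts adds at most $2^{-3n}$ to the failure probability.

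For a modular feature we estimate $Z(\beta f)$ and $Z(\beta)$ separately, noting that $\beta f$ also has $R$ levels. For any other feature we divide the estimate of $\sum w(A)f(A)$ by that of $Z$. We obtain the following.

**Theorem 5** *Let the scores have $R$ levels, let $Z>0$, and let $2^{-n}\le\varepsilon<1$. Under either prior, the posterior probability of a modular feature can be computed to relative error $\varepsilon$, and that of any polynomial-time computable feature to additive error $\varepsilon$, in polynomial space and time $\varepsilon^{-2}2^{O(n\log R/(\log n)^{1/15})}$. The failure probability is at most $2^{-2n}$.*

## 4 SPLITTING A TENSOR NETWORK

A *tensor network* consists of *sites* and *wires*. Each wire joins two sites and carries one bit. Site $i$ has a rational-valued function $\varphi_i$ of the bits $y_i$ on its wires. The *value* of the tensor network is $\sum_y\prod_i\varphi_i(y_i)$, where $y$ runs over all assignments to the wires.

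The next lemma writes the value as a subexponential sum of products of small independent parts. We claim no novelty for it. It should be regarded as a variant of the method of OpenAI and Anthropic, whose manuscripts we know only through other accounts; Yao et al. (2026, Section 2.1) outline an interpolation method with low-rank corrections. The proof uses the interpolation of parity from Alman and Williams (2017) and the low-rank permanent formula of Barvinok (1996). We give it in full because we need an expansion that does not depend on the site functions.

**Lemma 6** *Consider a tensor network with $s\le W$ sites and at most $W$ wires, each site having at most $W/2^\ell$ wires. Let $\ell,h\ge1$ be integers with $8^\ell\le W$ and*
$$\delta:=4h\sqrt{(\log\log W)/\ell}\le1/2.$$
*Then its value is a sum of $2^{O(W\delta\log(1/\delta))}$ terms of the form $c\,\Phi_1\cdots\Phi_{2^h}$. In each term, the sites are partitioned into $2^h$ groups of at most $(s+2^\ell)/2^h$ sites, and $\Phi_j$ is a linear combination of $2^{O(W/2^h)}$ products $\prod_i\varphi_i(y_i)$ over the sites of group $j$.*

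*The partitions and all coefficients depend only on the wiring. The coefficients have polynomial length and a common denominator of polynomial length. In polynomial space, and up to polynomial factors in time, each $c$ can be computed in time $2^{O(\delta W)}$ and each linear combination can be listed in time $2^{O(W/2^h)}$.*

**Proof** We first make the wiring regular. Deal the sites cyclically, in order of decreasing number of wires, to $2^\ell$ *cells* indexed by $\{0,1\}^\ell$. Each cell gets at most $\lceil s/2^\ell\rceil$ sites and at most $3W/2^\ell$ wire ends.

Orient the wires. For each ordered pair of cells, spread its wires as evenly as possible over all cells, and subdivide each wire at its assigned cell by requiring the two halves to carry equal bits. Every ordered pair of cells, equal or not, now has at most $\lambda=\lceil6W/4^\ell\rceil+2^{\ell+1}$ wires. Add wires forced to 0 until it has exactly $\lambda$.

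There are now $W'=\lambda4^\ell\le9W$ wires $(i,j,t)$, with *tail* in cell $i$, *head* in cell $j$, and $1\le t\le\lambda$. For a set $X$ of tails and a set $Y$ of heads, let $G(X,Y)$ be the product of all site functions and added conditions when exactly the ends in $X$ and $Y$ read 1. This is a product of one factor per cell. With $I$ the $W'\times W'$ identity matrix, the value is
$$\sum_{X,Y}G(X,Y)\operatorname{per}I[X,Y].\tag{3}$$

Next we write $I$ as a local matrix plus one of low rank. Let $\sigma_a$ be the permutation matrix that exchanges bit $a$ of $i$ with bit $a$ of $j$ in $(i,j,t)$. The $\sigma_a$ are commuting involutions. Put $\sigma=\prod_a\sigma_a$ and $H=\sum_a(I-\sigma_a)/2$.

Each $\sigma_a$ acts on its own four-dimensional tensor factor, where it has the eigenvalue $-1$ once. So the eigenvalues $x$ of $H$ are distributed binomially with parameters $\ell$ and $1/4$, and $\sigma$ acts as $(-1)^x$ on the eigenspace of $x$.

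Let $r=\lceil\sqrt{\ell\log\log W}\rceil$. Let $\psi$ be a rational polynomial of degree at most $2r$ that equals $(-1)^x$ at all integers $x$ with $|x-\ell/4|\le r$. Define
$$E=\sigma\,\psi(H),\qquad F=I-E.$$
The matrix $F$ vanishes on the eigenspaces of these integers. By Hoeffding's inequality, its rank $\varrho$ is at most $2W'e^{-2r^2/\ell}\le2W'/\log^2W$.

The matrix $E$ is a linear combination of products of all but at most $2r$ of the $\sigma_a$. Hence $E_{ef}\ne0$ only if the cell of tail $e$ and the cell of head $f$ differ in at most $2r$ coordinates.

We now remove $F$. Write $F_{ef}=\sum_{b=1}^{\varrho}u_{eb}v_{fb}$, and put $u_e(z)=\sum_bu_{eb}z_b$ and $v_f(z')=\sum_bv_{fb}z'_b$. Let $J=\{1,\dots,W'+1\}$. Inverting a Vandermonde matrix gives rationals $\kappa(x,x')$ with
$$\sum_{x,x'\in J}\kappa(x,x')\,x^i(x')^j=i!\,[i=j]\qquad(0\le i,j\le W').$$
Then, for all $X$ and $Y$,
$$\operatorname{per}F[X,Y]=\sum_{z,z'\in J^\varrho}\;\prod_b\kappa(z_b,z'_b)\prod_{e\in X}u_e(z)\prod_{f\in Y}v_f(z').$$
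Indeed, both sides expand over the assignments of indices $b$ to the members of $X$ and $Y$. An assignment contributes only if each $b$ is used the same number $m_b$ of times in $X$ and in $Y$, and it then has multiplicity $\prod_bm_b!$.

Substitute $I=E+F$ in (3). The value becomes a linear combination of $|J|^{2\varrho}=2^{O(W/\log W)}$ sums
$$\sum_{X,Y}G(X,Y)\sum_\mu\;\prod_{ef\in\mu}E_{ef}\prod_{e\in X\text{ unmatched}}u_e(z)\prod_{f\in Y\text{ unmatched}}v_f(z'),\tag{4}$$
where $\mu$ runs over the partial matchings between $X$ and $Y$.

Finally we split (4). The *type* of $\mu$ is $(\tau_1,\dots,\tau_\ell)$, where $\tau_a$ counts the pairs in $\mu$ whose cells differ in coordinate $a$. Only types with $\sum_a\tau_a\le2rW'$ contribute. Fix such a type, take the $h$ coordinates with the smallest $\tau_a$, and group the cells by their values in these coordinates. A matching of this type has at most $2rhW'/\ell\le\delta W'$ pairs that cross between groups.

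Let $E(\xi)$ be obtained by multiplying $E_{ef}$ by $\xi_a$ for each coordinate $a$ in which the two cells differ. Use $E(\xi)$ in (4), and keep only the matchings with at most $\delta W'$ crossing pairs. The contribution of the fixed type is the coefficient of $\prod_a\xi_a^{\tau_a}$ in the resulting polynomial. This coefficient is a linear combination of the values of the polynomial at $\xi\in J^\ell$.

For each such $\xi$, enumerate the sets $X_0$ and $Y_0$ of tails and heads of the crossing pairs. There are $2^{O(W\delta\log(1/\delta))}$ choices. The crossing pairs contribute the permanent of $E(\xi)[X_0,Y_0]$ with the entries inside groups set to 0, and we include this number in $c$. Every other choice in (4) is made inside one group. So the remainder is a product over the groups, and each factor is a sum over subsets of $W'/2^h$ tails and equally many heads. Its coefficients are sums of permanents of order at most $W'/2^h$, times products of the $u_e(z)$ and $v_f(z')$.

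The types and the points $\xi$ account for a factor $2^{O(\log^2W)}$. Since $\delta\ge1/\sqrt{\log W}$, the number of terms is as claimed. All coefficients are polynomials of polynomial degree, with integer coefficients of polynomial length, in the entries of $E$, $u$, $v$ and one inverse Vandermonde matrix. These entries are computable in polynomial time. The remaining claims follow by Ryser's algorithm. ■

## 5 EXACT SUMS OVER SPARSE SCORES

Suppose that each node has at most $d$ candidates, where $2\le d\le2^{(\log n)^{1/14}}$, and scale the scores to integers. We cannot simply put node positions on wires, since Lemma 6 saves less than a factor $\sqrt{\log n}$ in the exponent and a position takes $\log n$ bits.

We therefore compare positions only coarsely. The arcs left undecided form components. A small component is handled locally, and a large one is described cheaply to a separate site. We use the parameters
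$$h=\lceil(\log n)^{1/7}\rceil,\qquad K=2^h,\qquad\Delta=kd\lceil\log n\rceil^2,\qquad\Lambda=\log\Delta .$$
Note that $\Lambda=o(h)$.

### 5.1 FROM ORDERS TO COMPONENTS

Let $A$ range over all choices of one candidate per node, cyclic or not, and define
$$\Omega(\nu)=\sum_Aw(A)\,\bigl|\{t\in\{1,\dots,\nu\}^N:t_u<t_v\text{ whenever }u\in A_v\}\bigr|.$$
Cyclic choices contribute nothing. By Section 2.2, $Z$ is $n!$ times the coefficient of $\nu^n$ under an order-modular prior, and it is $(-1)^n\Omega(-1)$ under a modular prior. It thus suffices to compute $\Omega(\nu)$ for $\nu\le n$ and interpolate. A similar inversion is used in arXiv:2612.51118.

Let $\Gamma$ be the set of arcs $uv$ such that $u$ belongs to a candidate of $v$. Then $|\Gamma|\le kdn$, so at most $2n/\log^2n$ nodes meet more than $\Delta$ arcs of $\Gamma$. Enumerate $A_v$ and $t_v$ for these nodes, in $2^{O(n/\log n)}$ ways.

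An inequality involving such a node is now a condition on the pair $(A_u,t_u)$ of a single node $u$. Absorb these conditions, the fixed values, and the scores into weights $\omega_u(A_u,t_u)$, and delete from $\Gamma$ all arcs at the fixed nodes. Now $\Gamma$ has maximum degree at most $\Delta$. An arc $uv\in\Gamma$ is *selected* if $u\in A_v$.

Given $t$, sort its $n$ values, with repetitions, and mark those whose rank is a multiple of $\lceil n/K\rceil$. The at most $K$ marks divide $\{1,\dots,\nu\}$ into *classes*: the marked singletons, and the maximal unmarked intervals, called *gaps*. A gap holds at most $n/K$ nodes. We enumerate the set of marks, in at most $(n+1)^K$ ways. Whether a proposed set is the correct one for $t$ depends only on the numbers of nodes in its classes.

A *configuration* gives each node $v$ a candidate $A_v$ and a class $c_v$, subject to two conditions. The class sizes must be correct for the marks. Also, each selected arc must either go to a later class or stay within one gap; in the latter case it is *internal*.

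In what follows, components, neighbors, and distances refer to the undirected graph of internal arcs on $N$. The *weight* of a component $C$ is the sum of $\prod_{v\in C}\omega_v(A_v,t_v)$ over the choices $t_v\in c_v$, $v\in C$, that satisfy its internal arcs. The weight of a configuration is the product of the weights of its components. Our task is to sum the weights of all configurations.

### 5.2 LOCAL LABELS

A component is *small* if it has at most $h$ nodes, and *large* otherwise. Going through the nodes in increasing order, make a node a *seed* if no smaller seed is within distance $2h$. The *depth* of a node is its distance from the nearest seed, which is at most $2h$.

The balls of radius $h$ around the seeds are disjoint, and in a large component each has more than $h$ nodes. The large components therefore contain at most $n/h$ seeds in total.

The *label* of a node $v$ consists of $A_v$, $c_v$, and the following data.

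- For $0\le r\le2h$, the smallest seed $m_r(v)$ within distance $r$, or $\infty$ if there is none.
- For $0\le r\le h$, the set $Q_r(v)$ of pairs $(u,A_u)$ with $u$ within distance $r$, or the symbol $\top$ if there are more than $h$ such pairs.

A label gives the depth of $v$. It also tells whether the component of $v$ is small, which happens exactly when $Q_h(v)\ne\top$, and in that case it determines the weight of the component. Each $m_r(v)$ and $Q_r(v)$ can be described by a walk of length at most $2h$ from $v$ in $\Gamma$, ignoring directions, together with candidate indices. We fix an encoding of the labels of each node by $O(h^2\Lambda)$ bits.

The labels satisfy the following *label equations*, in which $u$ ranges over $v$ and its neighbors:

- $m_r(v)=\min_um_{r-1}(u)$ for $r\ge1$;
- $m_0(v)=v$ if $m_{2h}(v)\ge v$, and $m_0(v)=\infty$ otherwise;
- $Q_0(v)=\{(v,A_v)\}$ and $Q_r(v)=\bigcup_uQ_{r-1}(u)$ for $r\ge1$, where the union is $\top$ if a term is $\top$ or if it has more than $h$ elements.

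**Lemma 7** *For a given configuration, the label equations have exactly one solution.*

**Proof** The $Q_r$ are determined by induction on $r$. In any solution, let $S=\{v:m_0(v)=v\}$. Then $m_r(v)$ is the smallest member of $S$ within distance $r$ of $v$. So $v\in S$ exactly when no smaller member of $S$ is within distance $2h$. By induction on $v$, the set $S$ is the set of seeds. ■

### 5.3 TWO KINDS OF WIRES

Divide $N$ into $P=\lceil n^{1/4}\rceil$ *blocks* of nearly equal size. We take one site for each block and one for each gap. A configuration determines two kinds of messages between them. Subsets are sent as indices among all subsets of the same size, as in Wu and Wang (2026).

The *arc message* of an ordered pair of distinct blocks specifies which arcs of $\Gamma$ from the first block to the second are selected. It also contains the labels of both ends of each selected arc.

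The *gap message* from a block to a gap concerns the nodes of the block that lie in large components in that gap. It first specifies the seeds among them, as a subset of the block. It then lists a *record* for each of these nodes, ordered by depth and then by node. The record of $v$ does not name $v$. It gives, in a prefix-free code, the index of $A_v$ and the indices of the neighbors of $v$ in its adjacency list in $\Gamma$.

The *profile* of a configuration consists of the number of nodes for each block and class, the number of selected arcs for each ordered pair of blocks, and the number of seeds and total record length in each gap message. There are $2^{O(\sqrt n\log n)}$ possible profiles, and a profile fixes the lengths of all messages.

Fix a profile whose class sizes are correct for the marks. Provide one wire for each message bit; these are the *arc wires* and the *gap wires*.

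The function at a block is a sum over all labelings of its nodes. It reads from the arc wires the selected arcs that leave the block and the labels of nodes outside the block. A labeling contributes only if it agrees with the profile, the selected arcs at the block respect the classes, the label equations hold at its nodes, and all incident wires carry the messages described above. The contribution is then the product of the weights of the small components whose smallest node is in the block.

The function at a gap decodes its messages by breadth-first search. The seeds are the nodes of depth 0. Once the nodes of depth $r$ are known, the ordering of the records shows which record belongs to which of them. Their neighbors not yet seen are the nodes of depth $r+1$. The function returns the product of the weights of the components found. If the input is malformed or describes more than $n/K$ nodes, it returns 0.

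**Lemma 8** *The value of this tensor network is the total weight of the configurations with the given profile. If such a configuration exists, then:*

1. *there are $O(nh^2\Lambda)$ arc wires, with $n^{3/4+o(1)}$ at each block;*
2. *there are $O(n\Lambda)$ gap wires, with at most $n/2^{h/2}$ at each gap and at each set of at most $2P/K$ blocks.*

**Proof** Expand the sums at the blocks and consider a nonzero term. Each list of selected arcs is checked by the block containing the heads, and each label on a wire is checked by the block of its node. All blocks therefore see the same configuration, and it has the given profile. By Lemma 7, this configuration determines all labels and hence all wires. Conversely, every such configuration passes all checks. The blocks contribute the weight of each small component once, and the gaps contribute the weight of each large component once.

At most $kn$ arcs are selected, so the labels take $O(nh^2\Lambda)$ bits. The product of the ranges of the subset indices is at most $\binom{kdn}{j}\le(ed)^{kn}$, for some $j\le kn$. These indices thus take $O(n\Lambda+P^2)$ bits. A block meets $O(\Delta n/P)$ arcs of $\Gamma$. This proves the first bound.

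A node with $j$ neighbors has a record of $O((j+1)\Lambda)$ bits, so the records take $O(n\Lambda)$ bits. The product of the ranges of the seed indices is at most $\binom{(K+1)n}{j}$ for some $j\le n/h$. This is at most $(eh(K+1))^{n/h}=2^{O(n)}$, and rounding adds $O(PK)$ bits.

Finally, a gap or a set of at most $2P/K$ blocks holds $O(n/K)$ nodes. Its gap messages have $O((n/K)(\Delta\Lambda+\log n)+PK)$ bits. This is at most $n/2^{h/2}$ because $\Lambda=o(h)$. ■

We skip the profiles that violate these bounds. For the others, we apply Lemma 6 twice.

First, regard the bits on the gap wires as parameters and split the arc wires. Take $W=\Theta(nh^2\Lambda)$, $\ell=\lfloor(\log n)/8\rfloor$, and the present $h$. Then $\delta=O(h\sqrt{\log\log n/\log n})$, so the logarithm of the number of terms is
$$O\bigl(n\Lambda h^3(\log\log n)^{3/2}/\sqrt{\log n}\bigr).\tag{5}$$
Each term has $K$ groups of at most $2P/K$ blocks. The expansion does not depend on the parameters, so we may move the sum over the gap wires inside each term. The result is a tensor network whose wires are the gap wires and whose sites are the gaps and the groups, with $\Phi_j$ as the function of group $j$.

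Second, split this tensor network. Take $W=\Theta(n\Lambda)$ and $\ell=\lfloor h/2\rfloor$, and use $\lceil\log h\rceil$ in the role of $h$. Lemma 8 gives the required bound on the wires at each site. Now $\delta=O((\log\log n)^{3/2}/\sqrt h)$, so the logarithm of the number of terms is
$$O\bigl(n\Lambda(\log\log n)^{5/2}/\sqrt h\bigr).\tag{6}$$
Each term needs $2^{O(n\Lambda/h)}$ evaluations of gap and group functions.

A gap function is evaluated by trying at most $n^{n/K}$ assignments of positions. A block function is evaluated by exhaustive enumeration in time $2^{n^{3/4+o(1)}}$, and a group function needs $2^{O(nh^2\Lambda/K)}$ such evaluations. As $K$ exceeds every fixed power of $\log n$, each function takes time $2^{O(n/\log n)}$.

The outer enumerations also cost $2^{O(n/\log n)}$, and the cost of the coefficients is dominated by (5) and (6). All sums are evaluated by nested loops over numbers of polynomial length. Since $h^3/\sqrt{\log n}$ and $1/\sqrt h$ are both $O((\log n)^{-1/14})$, and $\Lambda=O(\log d+\log\log n)$, we have proved the following.

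**Theorem 9** *Suppose each node has at most $d$ candidates, where $2\le d\le2^{(\log n)^{1/14}}$. Under either prior, $Z$ can be computed exactly and deterministically in polynomial space and time*
$$2^{O\left(n(\log d+\log\log n)(\log\log n)^3/(\log n)^{1/14}\right)}.$$

If $\log d=O(\log R+\log\log n)$, the hypothesis on $d$ holds for large $n$, and the time is $2^{O(n\log R/(\log n)^{1/15})}$. This is the bound used in Section 3.

## 6 POSTERIOR PROBABILITIES OF ALL ARCS

The indicator of an arc is a modular feature, and multiplying the scores by it adds neither candidates nor levels. We may therefore treat the $n(n-1)$ arcs one at a time, by Theorem 9 or by Theorem 5 with $\varepsilon=2^{-n/\log n}$. A union bound gives our main result.

**Theorem 10** *Fix the indegree bound, let $2\le R\le2^{(\log n)^{1/15}}$, and suppose $Z>0$. Let the prior be modular, or order-modular with $\prod_v\rho_v(L_v)$ independent of $L$. In polynomial space and time*
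$$2^{O(n\log R/(\log n)^{1/15})},$$
*the posterior probabilities of all arcs can be computed*

1. *exactly and deterministically, if each node has at most $R$ candidates;*
2. *to relative error $2^{-n/\log n}$, with probability at least $1-2^{-n}$, if the scores have $R$ levels, however many candidates there are.*

For an example, take the BDeu score (Heckerman et al., 1995) on $m\ge2$ observations, with a fixed rational equivalent sample size and a bounded number of states per variable. Each marginal likelihood is a product of $m$ factors between $\Omega(1/m)$ and 1. If the nonzero $q_v(B)$ lie between $n^{-O(1)}$ and 1, the scores have $O(m\log m+\log n)$ levels, whatever the data. The second part of Theorem 10 then gives subexponential time whenever $\log m=o((\log n)^{1/15})$. For polylogarithmic $m$, the time is $2^{O(n\log\log n/(\log n)^{1/15})}$. On the same instances, the bound of Parviainen and Koivisto (2010) is at least $n^22^n$ for every family $\mathcal P$, because each node set is an ideal of some member of $\mathcal P$.

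Some assumption on the order weights is necessary. Suppose the $\rho_v$ are accessed by queries and equal 1 everywhere, except that they vanish on all sets of size $\lfloor n/2\rfloor$ other than one unknown set $S$. If all scores equal 1, the arcs of posterior probability zero are exactly those entering $S$ from outside. They reveal $S$, and finding $S$ takes $\Omega(2^n/\sqrt n)$ queries. We do not know whether the bound on the number of levels can be removed, or whether the second part of Theorem 10 can be made exact.

## References

J. Alman and R. Williams. Probabilistic rank and matrix rigidity. In *STOC*, 2017.

A. J. Ameli, N. Mohrin, J. Nederlof, and S. Wang. A subexponential-time algorithm for the traveling salesperson problem. arXiv:2612.27184, 2026a. (The manuscripts of Anthropic and OpenAI are references [2] and [16] there.)

A. J. Ameli, J. Nederlof, and S. Wang. Improved space-time tradeoffs for permutation problems via extremal combinatorics. arXiv:2604.05661, 2026b.

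A. Andoni, J. Dallant, L. Kozma, and H. Yu. Optimal chain density, entropy, and space-time tradeoffs for the TSP. arXiv:2607.11311, 2026.

A. I. Barvinok. Two algorithmic results for the traveling salesman problem. *Mathematics of Operations Research*, 21:65–84, 1996.

J. Dallant and L. Kozma. Improved space-time tradeoff for TSP via extremal set systems. arXiv:2604.05645, 2026.

P. Erdős and R. Rado. Intersection theorems for systems of sets. *Journal of the London Mathematical Society*, 35:85–90, 1960.

N. Friedman and D. Koller. Being Bayesian about network structure. *Machine Learning*, 50:95–125, 2003.

D. Heckerman, D. Geiger, and D. M. Chickering. Learning Bayesian networks: The combination of knowledge and statistical data. *Machine Learning*, 20:197–243, 1995.

R. Impagliazzo, R. Paturi, and F. Zane. Which problems have strongly exponential complexity? *Journal of Computer and System Sciences*, 63:512–530, 2001.

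R. M. Karp, M. Luby, and N. Madras. Monte-Carlo approximation algorithms for enumeration problems. *Journal of Algorithms*, 10:429–448, 1989.

M. Koivisto. Advances in exact Bayesian structure discovery in Bayesian networks. In *UAI*, 2006.

M. Koivisto and A. Röyskö. Fast multi-subset transform and weighted sums over acyclic digraphs. In *SWAT*, 2020.

M. Koivisto and K. Sood. Exact Bayesian structure discovery in Bayesian networks. *Journal of Machine Learning Research*, 5:549–573, 2004.

P. Parviainen and M. Koivisto. Bayesian structure discovery in Bayesian networks with less space. In *AISTATS*, 2010.

A. A. Razborov. Lower bounds on the monotone complexity of some Boolean functions. *Doklady Akademii Nauk SSSR*, 281:798–801, 1985.

H. J. Ryser. *Combinatorial Mathematics*. Mathematical Association of America, 1963.

R. P. Stanley. A chromatic-like polynomial for ordered sets. In *Second Chapel Hill Conference on Combinatorial Mathematics and Its Applications*, 1970.

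M. Wu and M. Wang. Counting feedback vertex sets of all sizes in subexponential time, conditionally. arXiv:2611.02548, 2026.

Z. Yao, Z. Wang, and S. Liu. An $O^*(1.9845^n)$ algorithm for the permanent over commutative rings. arXiv:2612.20782, 2026.

arXiv:2612.34699. A refutation of #ETH via ring CSPs, and its algorithmic consequences.

arXiv:2612.36006. Exact subexponential counting of linear extensions.

arXiv:2612.51118. Counting connected and acyclic sets in subexponential time via ring CSPs.
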